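# Optimal Generalization Rates for Scaled Deep ResNets in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lu, Chrysos and Cevher gave an $O(1/\sqrt n)$ bound on the classification error of infinitely deep and wide ResNets with output scale $\beta\gtrsim\sqrt n$. Their experiments suggested the rate $1/n$, which they left open. We prove this rate, with no logarithmic factor, for the network produced by gradient flow on the squared loss, and we give a matching lower bound. For tanh and sigmoid activations it suffices that $\beta\gtrsim n^{1/6+\eta}$ for any fixed $\eta>0$. No divergence condition on the teacher and no spacing between inputs of the same class is needed. For a fixed data distribution, a scale independent of $n$ gives zero test error with probability $1-e^{-\Omega(n)}$. The main step shows that the training loss decays as $1/t$ up to the rescaled time $\beta^{6-\eta}$, whereas a direct linearization argument stops near $\beta^2$. The proof treats the Gaussian tail of the neurons by an exact energy identity and the other neurons by analytic extrapolation.

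## 1 Introduction

A residual network of infinite depth and width is an ordinary differential equation driven by a distribution of neurons, and its training is a Wasserstein gradient flow (Lu et al., 2020; Ding et al., 2022). Chen et al. (2024) studied the generalization of this model with a residual scale $\alpha$ and an output scale $\beta$. Their main result, Theorem 4.9, concerns labels generated by a teacher ResNet. It bounds the 0–1 risk by $O(1/\sqrt n)$ when $\beta\gtrsim\sqrt n$, with a constant involving the $\chi^2$-divergence of the teacher from the initialization.

Three points remain open. First, the rate observed in their experiments is $1/n$. Second, the predictor in their proof is an interpolant of least Kullback–Leibler (KL) divergence, and it is not identified with the outcome of training. Third, their theorem on training requires $\beta\gtrsim n^2/\Lambda^2$, where $\Lambda$ is a lower bound on the least eigenvalue of a Gram matrix. This leads to the question:

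> *Does gradient flow attain the rate $1/n$, and can it do so with an output scale below $\sqrt n$?*

We answer both parts affirmatively, for the same architecture, loss and initialization. For tanh and sigmoid, the two activations named by Chen et al., our contributions are as follows.

- **Optimal rate at a smaller scale.** If $\beta\gtrsim n^{1/(6-\eta)}$, gradient flow has risk $O((1+\log(1/\delta))/n)$ at every rescaled time in $[n,\beta^{6-\eta}]$, with probability $1-\delta$. No learning rule has a better worst-case dependence on $n$ and $\delta$.
- **Constant scale.** For each fixed distribution, a large constant $\beta$ gives zero risk with probability $1-e^{-\Omega(n)}$. The KL interpolant of Chen et al. has the optimal rate whenever $\beta\ge\max\{1,\alpha\}$, including $\alpha=\beta=1$.
- **Training to convergence.** The flow converges to an interpolant with the optimal rate once $\beta\gtrsim\sqrt{n/\Lambda}$, up to a logarithm.

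For the other activations admitted by Chen et al., we prove the rate $1/n$ when $\beta\gtrsim\sqrt{n\log n}$ and the labels have a random-feature representation. Under their data assumption, such a representation exists for every non-polynomial activation.

## 2 Related Work

### 2.1 Continuous-depth ResNets

The optimization of mean-field ResNets is studied by Lu et al. (2020), Ding et al. (2022) and Barboni et al. (2022). Chaintron et al. (2026) quantify the convergence of finite networks to large-scale limits. Uniform generalization bounds for neural ODEs appear in Marion (2023), Hanson and Raginsky (2024) and Huang et al. (2026). These bounds decay at best as $n^{-1/2}$ and do not follow the training dynamics.

### 2.2 Fast rates in the NTK regime

For logistic-type losses and data separable by the neural tangent kernel (NTK), gradient descent attains risk $\widetilde O(1/n)$ at polylogarithmic width (Taheri and Thrampoulidis, 2023; Li et al., 2025), following Ji and Telgarsky (2020). Such losses tolerate a linearization error of constant size. For the squared loss, the same argument needs this error to be smaller than the residual.

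Squared-loss analyses that compare the network with a kernel method need a width at least linear in the training time (Nguyen and Mücke, 2024; Zhou et al., 2026). Width corresponds to $\beta^2$ here, so this means $t\lesssim\beta^2$. For general smooth models, Boix-Adserà and Littwin (2023) show that the NTK approximation holds up to $t\asymp\beta$ and that this is tight. Our horizon $\beta^{6-\eta}$ is obtained without following a kernel trajectory.

Exponential rates for separated classes are known for kernel methods (Koltchinskii and Beznosova, 2005) and for shallow networks in the NTK regime (Hu et al., 2022).

### 2.3 Mean-field generalization

The KL method of Chen et al. (2024) extends the two-layer analysis of Chen et al. (2020). Rates of order $1/n$ are known for two-layer mean-field networks with entropic regularization (Aminian et al., 2023; Suzuki et al., 2023). Our flow has neither noise nor a penalty.

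## 3 The Continuous ResNet

### 3.1 Problem setting

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d. from a distribution $\mu$ on $\mathbb B\times\{\pm1\}$. Put
$$
L_{0-1}(f)=\mu\{yf(x)\le0\},\qquad \widehat L(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .
$$
Ties count as errors. We write $\operatorname{Lip}(f)$ for the Lipschitz constant on $\mathbb B$. We also write $\bar z=(z,1)$, $m=d+1$ and $v=(w,b)\in\mathbb R^m$.

### 3.2 The infinite depth and width model

The encoder is a family $(\nu^s)_{s\in[0,1]}$ of laws of $\theta=(u,v)\in\mathbb R^d\times\mathbb R^m$. The predictor is a law $\tau$ of $\omega=(a,v)\in\mathbb R\times\mathbb R^m$. For $\alpha\ge0$ and $\beta>0$, the network is
$$
\partial_sZ(x,s)=\alpha\int u\,\sigma(v\cdot\bar Z(x,s))\,d\nu^s,\qquad Z(x,0)=x,
$$
$$
F(z)=\beta\int a\,\sigma(v\cdot\bar z)\,d\tau,\qquad f_{\tau,\nu}(x)=F(Z(x,1)).
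$$

#### 3.2.1 Parameter evolution

Both $\tau$ and $\nu$ follow the Wasserstein gradient flow of $\widehat L$. **Our time $t$ is $\beta^2$ times that of Chen et al. (2024).**

We regard the particles $\omega_t=(a_t,v_t)$ and $\theta_t^s$ as functions of their initial values. The symbols $\mathbb E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm over those values. For $\theta$, the norm also integrates over $s$. Write $f_t=f_{\tau_t,\nu_t}$ and
$$
r_i=f_t(x_i)-y_i,\qquad E_t=\sqrt{2\widehat L(f_t)},
$$
$$
U_t(v)=\frac1n\sum_ir_i\,\sigma(v\cdot\bar Z_t(x_i,1)),\qquad H_t(a,v)=aU_t(v).
$$
Let $p_i(s)=\beta^{-1}\partial f_t(x_i)/\partial Z_t(x_i,s)$ be the adjoint state. The flow is
$$
\dot\omega_t=-\frac1\beta\nabla H_t(\omega_t),\qquad
\dot\theta^s_t=-\frac{\alpha}{\beta n}\sum_ir_i\,\nabla_\theta\big[p_i(s)\cdot u\,\sigma(v\cdot\bar Z_t(x_i,s))\big]_{\theta=\theta_t^s}.
\tag{1}
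$$
It has a global solution (Appendix B.1). Set $G_t=\beta(\|\dot\omega_t\|^2+\|\dot\theta_t\|^2)^{1/2}$. The chain rule (Chen et al., 2024, Theorem 4.1) and the equation for $a_t$ give
$$
\frac d{dt}\widehat L(f_t)=-G_t^2,\qquad G_t\ge\|U_t(v_t)\|. \tag{2}
$$

### 3.3 Assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Data).** There are closed sets $X_{+1},X_{-1}\subset\mathbb B$, at distance at least $\rho\in(0,1]$, such that $x\in X_y$ almost surely.

**Remark.** This is implied by the teacher hypothesis of Chen et al. (2024), whose proof also takes labels in $\{\pm1\}$. Indeed, a teacher ResNet with bounded second moments is $L$-Lipschitz for some $L$ by Lemma B.1, so $\rho=\min\{1,2/L\}$ works. We do not need finite $\chi^2$-divergences. We also drop their condition that distinct inputs satisfy $\langle x,x'\rangle\le C_{\max}<1$ almost surely, which forces the input distribution to have finite support.

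**Assumption 3.2 (Initialization).** The laws $\tau_0$ and $\nu_0^s$ are standard Gaussian. Hence $Z_0(x,s)=x$, $f_0=0$ and $E_0=1$.

**Assumption 3.3 (Activation).** The function $\sigma$ is twice differentiable, with $|\sigma(u)|\le C_1\max\{1,|u|\}$ and $|\sigma'|,|\sigma''|\le C_1$.

## 4 Main Results

We first derive an energy identity. We then use it to control the training loss and the Lipschitz constant of the network, and finally we bound the risk. The results of Sections 4.1 and 4.2 are deterministic, and their constants do not depend on the sample or its size. All proofs are in the appendix.

### 4.1 An Energy Identity for the Predictor

Put $I_t=\int_0^tE_{t'}^2\,dt'$ and $\ell_t=\int_0^tG_{t'}\,dt'$.

**Lemma 4.1.** For every $t>0$,
$$
E_t^2\le \frac{I_t}t,\qquad \ell_t^2\le\tfrac12(1+I_t)\log(1+t),\qquad \max\{\|\omega_t-\omega_0\|,\|\theta_t-\theta_0\|\}\le\frac{\ell_t}\beta .
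$$

It therefore suffices to bound $I_t$. For a square-integrable function $q(v_0)$, define
$$
g_q(z)=\mathbb E[q(v_0)\sigma(v_0\cdot\bar z)],\qquad \omega^*=\big(a_0+q(v_0)/\beta,\;v_0\big).
$$
The predictor with particles $\omega^*$ computes $g_q$. A *core* is a measurable set $\mathcal C$ of initial values that is invariant under $a_0\mapsto-a_0$. Given a core, define
$$
V_t=\frac{\beta^2}2\,\mathbb E\big[\,|\omega_t-\omega^*|^2\,1_{\mathcal C}+a_t^2\,1_{\mathcal C^c}\big].
$$
The first term is the usual distance to a comparator, as in Ji and Telgarsky (2020). The second uses the homogeneity of a neuron in its outer weight, a structure emphasized by Chizat and Bach (2018). With this combination, particles outside the core produce no Taylor remainder, however far they move.

**Lemma 4.2.** Let $\mathcal R_t=H_t(\omega^*)-H_t(\omega_t)-\nabla H_t(\omega_t)\cdot(\omega^*-\omega_t)$. Then
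$$
\dot V_t+E_t^2=\frac1n\sum_ir_i\big(g_q(Z_t(x_i,1))-y_i\big)-\mathbb E[q(v_0)U_t(v_0)1_{\mathcal C^c}]-\beta\,\mathbb E[\mathcal R_t1_{\mathcal C}]. \tag{3}
$$

A direct estimate of the right side reaches times of order $\beta^2/\log\beta$.

**Theorem 4.3.** Suppose that $y=g_q(x)$ almost surely, with $\|q\|\le B$. There are $c,C>0$, depending only on $d,C_1,B$, such that for $\beta\ge2$,
$$
\widehat L(f_t)\le\frac{B^2+1}t,\qquad \operatorname{Lip}(f_t)\le C \tag{4}
$$
whenever $1\le t\le T_0:=c\beta^2/((1+\alpha)^2\log\beta)$.

**Remark.** The hypothesis holds in two useful cases.

1. For a teacher $\tau_y$ with identity encoder, take $q=\mathbb E[a_0(d\tau_y/d\tau_0-1)\mid v_0]$. Then $\|q\|^2\le\chi^2(\tau_y\|\tau_0)$.
2. Suppose that the support is finite and $\sigma$ is not a polynomial. The functions $x\mapsto\sigma(v\cdot\bar x)$ span a dense subspace of $C(\mathbb B)$ (Leshno et al., 1993). So the random-feature Gram matrix of the support is invertible, and every labeling is some $g_q$.

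### 4.2 Training Beyond the Linearization Horizon

In Lemmas 4.4 and 4.5 and Theorem 4.6, $\sigma$ is tanh or the sigmoid $u\mapsto(1+e^{-u})^{-1}$. The first lemma gives a comparator that is constant near each class. The first term on the right of (3) then vanishes exactly, even though the encoder moves.

**Lemma 4.4.** There are $B=B(d,\rho)$ and a function $q$ with $|q(v)|\le Be^{-|v|^2}$ such that $g_q(z)=\pm1$ whenever $\operatorname{dist}(z,X_{\pm1})\le\rho/4$.

By (2), the gradient norm controls $U_t$ where there are many particles. The next lemma carries this control outward.

**Lemma 4.5.** Let $\lambda$ be a finite signed measure on $\mathbb R^d$ with total variation $|\lambda|$. Put $U(v)=\int\sigma(v\cdot\bar z)\,d\lambda(z)$ and $S(R)=\sup_{|v|\le R}|U(v)|$. For $0<\varepsilon\le1/2$, $R>0$ and $0\le\kappa\le R^2$,
$$
S(R)\le C_\varepsilon\big(e^{\varepsilon\kappa}S(\vartheta R)+e^{-\kappa}|\lambda|\big),\qquad \vartheta=\frac{1+\varepsilon^2}{1+\varepsilon}<1 .
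$$

**Theorem 4.6.** Let $\eta\in(0,1)$, and let $B$ be as in Lemma 4.4. There are $c,C>0$ depending only on $d,\rho$, and $\beta_0$ depending only on $d,\rho,\eta$, with the following property. If
$$
\beta\ge\beta_0\qquad\text{and}\qquad\alpha\le c\beta/\sqrt{\log\beta},
$$
then (4) holds for all $0<t\le\beta^{6-\eta}$.

**Remark.** The exponent arises as follows. To keep $V_0$ bounded, the core must reach the radius $R\approx2\sqrt{\log\beta}$. At this radius, Lemma 4.5 gains more from the Gaussian density than it loses through $e^{\varepsilon\kappa}$, provided $\kappa<R^2/2$. The additive error is then about $\beta^{-2}E_t$, which by (1) moves a particle by about $\beta^{-3}\sqrt t$.

For larger $\beta$, the flow can be followed for all time. Let $\Lambda$ be the least eigenvalue of the matrix $\big(\mathbb E[\sigma(v_0\cdot\bar x_i)\sigma(v_0\cdot\bar x_j)]\big)_{i,j\le n}$.

**Proposition 4.7.** Assume the hypotheses of Theorem 4.3 or Theorem 4.6. There is $c'>0$, with the same dependence as $c$, such that the following holds. If $\Lambda>0$ and
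$$
T:=1+\frac n\Lambda\le\frac{c'\beta^2}{(1+\alpha)^2\log\beta}, \tag{5}
$$
then (4) holds for all $t\ge1$, with a larger $C$. Moreover, the loss decays exponentially, and the parameters converge in $L^2$ to those of a $C$-Lipschitz interpolant $f_\infty$.

### 4.3 Generalization Bounds

The next lemma is a multiplicative version of the partition argument of Xu and Mannor (2012).

**Lemma 4.8.** For each $L>0$ there are $N=N(d,\rho,L)$ and $p=p(\mu,\rho,L)>0$ such that the following hold.

1. With probability at least $1-\delta$, every $L$-Lipschitz $f$ satisfies $L_{0-1}(f)\le16\widehat L(f)+8(N+\log(1/\delta))/n$.
2. With probability at least $1-Ne^{-np/8}$, every $L$-Lipschitz $f$ with $16\widehat L(f)<p$ satisfies $L_{0-1}(f)=0$.

**Theorem 4.9 (Generalization).** Let $\sigma$ be tanh or the sigmoid, and let $\eta,\delta\in(0,1)$. In (a)–(c), let $\alpha,\beta$ be as in Theorem 4.6. There is $C=C(d,\rho)$ such that the following hold.

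**(a)** With probability at least $1-\delta$, simultaneously for all $1\le t\le\beta^{6-\eta}$,
$$
L_{0-1}(f_t)\le\frac Ct+\frac{C+8\log(1/\delta)}n . \tag{6}
$$
In particular, if $\beta\ge n^{1/(6-\eta)}$, the risk is $O((1+\log(1/\delta))/n)$ at every time in $[n,\beta^{6-\eta}]$.

**(b)** On the same event, if (5) holds, then (6) holds for all $t\in[1,\infty]$.

**(c)** There is $p>0$, independent of $n,\alpha,\beta$, such that with probability at least $1-Ce^{-np/8}$, we have $L_{0-1}(f_t)=0$ for all $C/p\le t\le\beta^{6-\eta}$.

**(d)** Let $\beta\ge\max\{1,\alpha\}$. Let $(\tau_\star,\nu_\star)$ minimize $\mathrm{KL}(\tau\|\tau_0)+\int_0^1\mathrm{KL}(\nu^s\|\nu_0^s)\,ds$ among interpolants, up to a factor of two. With probability at least $1-\delta$,
$$
L_{0-1}(f_{\tau_\star,\nu_\star})\le\frac{C+8\log(1/\delta)}n .
$$

**Remark.** Part (d) concerns the predictor of Chen et al. (2024). They bound its KL divergence by mixing the teacher with the initialization and treating the output as linear in the mixture. Since $Z$ is not linear in $\nu$, that step needs further justification when the teacher's encoder is not the identity. Lemma 4.4 replaces it here.

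For general activations we also obtain a bound whose constant does not depend on the dimension.

**Theorem 4.10.** Under the hypotheses of Theorem 4.3, the bound (6) and parts (b) and (c) above hold with $T_0$ in place of $\beta^{6-\eta}$, and with $C=C(d,\rho,C_1,B)$. Moreover, let $n\ge4$. With probability at least $1-\delta$, for all $1\le t\le T_0$,
$$
L_{0-1}(f_t)\le\int(f_t(x)-y)^2\,d\mu\le K(B^2+1)\Big(\frac1t+\frac{C_1^2\log(n/\delta)}n\Big), \tag{7}
$$
where $K$ is an absolute constant.

The classical unseen-point argument shows that the dependence on $n$ and $\delta$ in Theorem 4.9 is optimal.

**Proposition 4.11.** Let $e^{-n}\le\delta\le1/4$. For every learning rule $\hat f$, there is a distribution on two antipodal unit vectors for which
$$
L_{0-1}(\hat f)\ge\frac{\log(1/\delta)}{4n}
$$
with probability at least $\delta$. For tanh and sigmoid, its labels come from a teacher whose $\chi^2$-divergence is bounded in terms of $d$ alone.

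## 5 Conclusion

Gradient flow on a mean-field ResNet attains the optimal rate $1/n$. For tanh and sigmoid, it does so with any output scale $n^{1/6+\eta}$. We do not know whether the exponent $1/6$ is necessary, and our results on the flow do not cover $\beta=1$. Unless (5) holds, they apply on a finite time window. The constants in Theorem 4.9 can be exponential in $d$ or worse. Finally, the parameters still move little in mean square, so we claim no statistical advantage over kernel methods.

## A Overview of the Appendix

- **Appendix B** estimates the network in terms of its parameters and proves Lemmas 4.4 and 4.5.
- **Appendix C** proves the results on the flow and then the risk bounds.

The constant $C$ may change from line to line. It never depends on $n$, $\alpha$, $\beta$, $t$ or the sample.

## B Auxiliary Estimates

### B.1 A priori estimates for the ODE

**Lemma B.1.** Couple any parameters $(\omega,\theta)$ with the Gaussian parameters $(\omega_0,\theta_0)$. Suppose that $\|\omega-\omega_0\|$, $\|\theta-\theta_0\|$ and $\alpha\|\theta-\theta_0\|$ are at most $A$. Then, for $x\in\mathbb B$,
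$$
|Z(x,s)-x|\le C_A\,\alpha\|\theta-\theta_0\|,\qquad \operatorname{Lip}(Z(\cdot,s))\le C_A .
$$
Suppose also that some core $\mathcal C$ satisfies
$$
\beta\|(\omega-\omega_0)1_{\mathcal C}\|+\beta\|a1_{\mathcal C^c}\|\le A'. \tag{8}
$$
Then $|\nabla F(z)|\le C_AA'|\bar z|$ and $\operatorname{Lip}(f_{\tau,\nu})\le C_AA'$. The constant $C_A$ depends only on $A,d,C_1$.

*Proof.* When $\theta_0$ is replaced by $\theta$, both $u\sigma(v\cdot\bar z)$ and its $z$-derivative change by at most
$$
C|\bar z|\,|\theta-\theta_0|\,(1+|\theta|+|\theta_0|^2).
$$
Both have mean zero at $\theta_0$. Let $D_s$ be the $L^2$ norm of $\theta^s-\theta_0^s$. By Cauchy–Schwarz, the vector field at depth $s$ and its derivative are bounded by $C\alpha(D_s+D_s^2)|\bar z|$. Since
$$
\int_0^1\alpha(D_s+D_s^2)\,ds\le(1+A)\,\alpha\|\theta-\theta_0\|,
$$
Grönwall's inequality gives the first two bounds.

Next, $\nabla F(z)=\beta\,\mathbb E[aw\sigma'(v\cdot\bar z)]$. By symmetry, $\mathbb E[a_0w_0\sigma'(v_0\cdot\bar z)1_{\mathcal C}]=0$. The same difference estimate therefore bounds the contribution of $\mathcal C$ by $C_A|\bar z|\beta\|(\omega-\omega_0)1_{\mathcal C}\|$. The contribution of $\mathcal C^c$ is at most $C_1\beta\|a1_{\mathcal C^c}\|\,\|w\|$. The chain rule completes the proof. ∎

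Along the flow, (8) holds with $A'=2\sqrt{2V_t}+\|q\|$.

**Existence of the flow.** Fix $\alpha,\beta$ and the sample. Prescribe a bounded continuous path $Y_t=(r_i,Z_t(x_i,\cdot),p_i(\cdot))_{i\le n}$, with the supremum norm in $s$. The particle fields in (1) then have linear growth, and so do their local Lipschitz constants.

By Grönwall's inequality, two such paths $Y,Y'$ move a particle started at $\xi$ to positions at most $Me^{M|\xi|}\int_0^t|Y-Y'|$ apart. Here $M$ is uniform over bounded sets of paths and times. The factor $e^{M|\xi|}$ has all Gaussian moments, so recomputing $Y$ from the particles is a contraction for short times. On bounded time intervals, (2) bounds the $L^2$ displacement, and the estimates above then bound $Y$. Hence the solution extends to all times.

### B.2 A representation formula

**Lemma B.2.** Let $\zeta>0$. Let $\phi$ be holomorphic near the strip $|\operatorname{Im}z|\le\pi\zeta/2$ and real on $\mathbb R$. Suppose that, for some constant $c_\phi$, we have $\phi\to\pm c_\phi$ uniformly in the strip as $\operatorname{Re}z\to\pm\infty$. Suppose also that $\operatorname{Im}\phi(\cdot+i\pi\zeta/2)$ is integrable. Then, for real $u$,
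$$
\phi(u)=\frac1{\pi\zeta}\int_{\mathbb R}\tanh\Big(\frac{u-x}\zeta\Big)\operatorname{Im}\phi\Big(x+\frac{i\pi\zeta}2\Big)\,dx .
$$

*Proof.* Integrate $\phi(z)\coth((z-u)/\zeta)$ around a long rectangle with horizontal sides $\operatorname{Im}z=\pm\pi\zeta/2$. The only pole is $u$, with residue $\zeta\phi(u)$. The two vertical contributions cancel in the limit. On both horizontal sides, the second factor equals $\tanh((x-u)/\zeta)$, and the values of $\phi$ on these sides are conjugate. ∎

### B.3 Proof of Lemma 4.4

We use a ridge decomposition in the spirit of Murata (1996), with Gaussian decay of the weights. For translation-invariant kernels, the existence of bump functions in the associated Hilbert space is studied by Karvonen (2021).

We need one classical fact (Ingham, 1934). Every ball centered at the origin supports a smooth probability density whose Fourier transform is $O(e^{-2|k|^{4/5}})$.

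**Step 1: reduction to one variable.** Let $N_{\pm}$ be the $3\rho/8$-neighborhoods of $X_{\pm1}$. Let $g$ be the convolution of $1_{N_+}-1_{N_-}$ with such a density supported in the ball of radius $\rho/16$. Then $g=\pm1$ within distance $\rho/4$ of $X_{\pm1}$, and $|\hat g(k)|\le Ce^{-2|k|^{4/5}}$. It suffices to represent $g$ on $\{|z|\le2\}$.

In the same way, choose a function $\chi$ on $\mathbb R$ that equals $1$ on $[-2,2]$, is supported in $[-3,3]$, and has this Fourier decay. For $\xi\in S^{d-1}$ put
$$
\phi_\xi(u)=\chi(u)\,(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat g(k\xi)\,k^{d-1}e^{iku}\,dk .
$$
Fourier inversion gives $g(z)=\int_{S^{d-1}}\phi_\xi(\xi\cdot z)\,d\xi$ for $|z|\le2$. Since $k\mapsto|k|^{4/5}$ is subadditive, $|\hat\phi_\xi(k)|\le Ce^{-|k|^{4/5}}$ uniformly in $\xi$.

**Step 2: decomposition into entire functions.** Let $K_0=0$ and, for $j\ge1$,
$$
K_j(x)=e^{-j^4x^2}\,\frac{\sin(j^4x)}{\pi x},\qquad \phi_{\xi,j}=\phi_\xi*(K_j-K_{j-1}).
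$$
We have $\hat K_j(k)=\mathbb P(|k-\Gamma_j|\le j^4)$, where $\Gamma_j\sim\mathcal N(0,2j^4)$. By dominated convergence, $\phi_\xi=\sum_j\phi_{\xi,j}$ uniformly. We claim that
$$
|\phi_{\xi,j}(x+iy)|\le Ce^{-j^2(1+x^2)/256}\qquad\text{for }|y|\le160/j. \tag{9}
$$

The bound $|K_j(x+iy)|\le j^4\exp(j^4|y|+j^4y^2-j^4x^2)$ and the support of $\phi_\xi$ give
$$
|\phi_{\xi,j}(x+iy)|\le C\exp\big(Cj^3-j^4(|x|-3)_+^2/16\big).
$$
For $|x|\ge6$ this is at most $Ce^{-j^4x^2/128}$, which proves (9) there. It also proves (9) for any bounded range of $j$.

For large $j$ and $|x|\le6$, we use
$$
|\phi_{\xi,j}(x+iy)|\le C\int e^{-|k|^{4/5}+160|k|/j}\,|\hat K_j-\hat K_{j-1}|(k)\,dk .
$$
By Gaussian tail bounds, the last factor is at most $Ce^{-cj^4}$ for $|k|\le j^4/2$, and at most $Ce^{-|k|/8}$ for $|k|\ge2j^4$. The remaining range contributes at most $Cj^4\exp(-(j^4/2)^{4/5}+320j^3)$. As $16/5>3$, the integral is $O(e^{-j^3})$. This proves (9).

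**Step 3: representation by neurons.** For $W\in[j/100,(j+1)/100)$, apply Lemma B.2 to $\phi_{\xi,j}$ with $\zeta=1/W$. Average over $W$, sum over $j$, and integrate over $\xi$. Then substitute $v=(W\xi,-Wx)$, so that $dv=W^d\,dW\,d\xi\,dx$ and $|v|^2=W^2(1+x^2)$. For $|z|\le2$ we obtain
$$
g(z)=\int\tanh(v\cdot\bar z)\,\psi(v)\,dv,\qquad \psi(v)=\frac{100}{\pi W^{d-1}}\operatorname{Im}\phi_{\xi,j}\Big(x+\frac{i\pi}{2W}\Big),
$$
with $\psi=0$ for $W<1/100$. Since $\pi/(2W)\le160/j$ and $8W^2\le j^2/256$, (9) gives $|\psi(v)|\le Ce^{-8|v|^2}$. This also justifies the exchanges of sums and integrals.

For the sigmoid, use $\tanh u=\sigma(2u)-\sigma(-2u)$. This replaces $\psi$ by $2^{-m}(\psi(v/2)-\psi(-v/2))$, which is $O(e^{-2|v|^2})$. In both cases, dividing by the Gaussian density gives $q$. ∎

### B.4 Proof of Lemma 4.5

We first treat tanh, in the larger range $0\le\kappa\le4R^2$. Put $z_0=i\pi/2$, $k=2\kappa/\pi$ and $D=6/\varepsilon^4$. Define
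$$
P_k(z)=\frac{e^{-D(z-z_0)^2-ik(z-z_0)}}{z-z_0}+\frac{e^{-D(z+z_0)^2+ik(z+z_0)}}{z+z_0},
$$
and let $P_0$ be the same function with $k=0$. Both are real on $\mathbb R$ and, like tanh, have residue $1$ at $\pm z_0$. Write
$$
\tanh=(\tanh-P_0)+(P_0-P_k)+P_k .
$$
We estimate the three terms.

- The function $\tanh-P_0$ is holomorphic near $|\operatorname{Im}z|\le\pi$ and tends to $\pm1$ at the ends of this strip. Since $\tanh(x+i\pi)$ is real, its imaginary part at $x+i\pi$ is at most $C_\varepsilon e^{-Dx^2}$ in absolute value.
- The function $P_0-P_k$ is entire and tends to $0$ at the ends of every horizontal strip. At $x+i\pi(1+\varepsilon)/2$, its modulus is at most $C_\varepsilon e^{\varepsilon\kappa-Dx^2}$.
- On the real line, $|P_k|\le C_\varepsilon e^{-\kappa}$.

Apply Lemma B.2 to the first two terms, with $\zeta=2$ and $\zeta=1+\varepsilon$ respectively. Uniformly in $u\in\mathbb R$,
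$$
\tanh u=\sum_{\zeta\in\{2,\,1+\varepsilon\}}\int\tanh\Big(\frac{u-x}\zeta\Big)\psi_\zeta(x)\,dx+O_\varepsilon(e^{-\kappa}),\qquad |\psi_\zeta(x)|\le C_\varepsilon e^{\varepsilon\kappa-Dx^2}.
$$
Take $u=v\cdot\bar z$ with $|v|\le R$, and integrate against $\lambda$. The neuron on the right has parameter $(w,b-x)/\zeta$. For $|x|\le\varepsilon^2R$, this parameter has norm at most $\vartheta R$, so these $x$ contribute at most $C_\varepsilon e^{\varepsilon\kappa}S(\vartheta R)$. The other $x$ contribute at most
$$
C_\varepsilon e^{\varepsilon\kappa-6R^2}|\lambda|\le C_\varepsilon e^{-\kappa}|\lambda| .
$$

For the sigmoid, let $\widetilde U$ be the corresponding function for tanh. Then $U(v)=U(0)+\frac12\widetilde U(v/2)$ and $\widetilde U(v/2)=U(v)-U(-v)$. Apply the tanh case at radius $R/2$. ∎

## C Proofs of the Main Results

### C.1 Gradient flow

*Proof of Lemma 4.1.* By (2), $E_t$ is nonincreasing, which gives the first bound. Integration by parts gives
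$$
\int_0^t(1+t')G_{t'}^2\,dt'=\tfrac12-(1+t)\widehat L(f_t)+\tfrac12I_t\le\tfrac12(1+I_t).
$$
Cauchy–Schwarz against $(1+t')^{-1}$ gives the second bound. The third follows from the definition of $G_t$. ∎

*Proof of Lemma 4.2.* Since $a\,\partial_aH_t=H_t$, equation (1) gives
$$
\begin{aligned}
\dot V_t&=\beta\,\mathbb E[\nabla H_t(\omega_t)\cdot(\omega^*-\omega_t)1_{\mathcal C}]-\beta\,\mathbb E[H_t(\omega_t)1_{\mathcal C^c}]\\
&=\beta\,\mathbb E[H_t(\omega^*)1_{\mathcal C}]-\beta\,\mathbb E[H_t(\omega_t)]-\beta\,\mathbb E[\mathcal R_t1_{\mathcal C}].
\end{aligned}
$$
By the symmetry of the core, the first term on the last line equals $\mathbb E[q(v_0)U_t(v_0)1_{\mathcal C}]$. Finally,
$$
\mathbb E[q(v_0)U_t(v_0)]=\frac1n\sum_ir_i\,g_q(Z_t(x_i,1)),\qquad \beta\,\mathbb E[H_t(\omega_t)]=E_t^2+\frac1n\sum_ir_iy_i .
$$
Substitution gives (3). ∎

*Proof of Theorem 4.3.* Put $\Delta=(1+\alpha)\sqrt{\log\beta}/\beta$, so that $T_0=c/\Delta^2$. We may assume $T_0\ge1$. Then a small $c$ makes $\Delta$ small and $\beta$ large. Take $\mathcal C=\{|a_0|\le R\}$ with $R^2=6\log\beta$. Then $\mathbb P(\mathcal C^c)\le2\beta^{-3}$ and $V_0\le B^2/2+1/4$.

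Consider the maximal initial interval of $[0,T_0]$ on which $V_t+I_t\le B^2+1$. On this interval, Lemmas 4.1 and B.1 give $\ell_t\le C\sqrt{\log\beta}$ and $|Z_t(x,1)-x|\le C\Delta$. Since $g_q$ is $C$-Lipschitz, the first term on the right of (3) is at most $C\Delta E_t$. By the independence of $a_0$ and $v_0$, the second is at most $C\beta^{-3}E_t$.

For the third term, write
$$
\begin{aligned}
\mathcal R_t={}&a_0\big[U_t(v_0)-U_t(v_t)-\nabla U_t(v_t)\cdot(v_0-v_t)\big]\\
&+\beta^{-1}q(v_0)\big[U_t(v_0)-U_t(v_t)\big]-(a_t-a_0)\nabla U_t(v_t)\cdot(v_0-v_t).
\end{aligned}
$$
We have $|\nabla U_t|,|\nabla^2U_t|\le CE_t$ and $\|(\omega_t-\omega_0)1_{\mathcal C}\|\le C/\beta$. Hence $\beta\,\mathbb E[|\mathcal R_t|1_{\mathcal C}]\le CRE_t/\beta\le C\Delta E_t$.

Integrating (3) gives
$$
V_t+I_t\le\tfrac12B^2+\tfrac14+C\Delta\sqrt{t(B^2+1)}<B^2+1
$$
if $c$ is small. So the interval is all of $[0,T_0]$, and Lemmas 4.1 and B.1 give (4). ∎

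### C.2 The long horizon: proof of Theorem 4.6

Take $q$ from Lemma 4.4, so that $\|q\|\le B$. Below, $o(1)$ refers to $\beta\to\infty$ with $d,\rho,\eta$ fixed, uniformly in $\alpha$, $t$ and the sample.

**Step 1: parameters.** With $\vartheta$ as in Lemma 4.5,
$$
\gamma(\varepsilon):=1-\varepsilon\Big(2-\frac\eta4\Big)-\Big(1+\frac{\varepsilon^2}2\Big)\vartheta^2=\frac{\varepsilon\eta}4+O(\varepsilon^2).
$$
Fix $\varepsilon\in(0,1/2]$ with $\gamma(\varepsilon)>0$, and let $\gamma_0=\min\{\gamma(\varepsilon),\eta/4\}$. Set
$$
R^2=(4+2\varepsilon^2)\log\beta,\qquad \kappa=\Big(2-\frac\eta4\Big)\log\beta,\qquad h=\beta^{-\gamma_0/(m+8)} .
$$
Fix an integer $J\ge4(m+8)/\gamma_0$, so that $h^J\le\beta^{-4}$.

Tile $\mathbb R^m$ by cubes of side $h$, and keep the cubes $Q$ that meet $\{|v|\le R\}$. Define
$$
\mathcal C_Q=\{|a_0|\le2R,\ v_0\in Q\},\qquad \mathcal C=\bigcup_Q\mathcal C_Q .
$$
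Gaussian tail bounds give $\mathbb E[a_0^21_{\mathcal C^c}]\le\beta^{-2-\varepsilon^2+o(1)}$. Hence $V_0\le B^2/2+o(1)$.

Let $[0,t_{\max}]$ be the maximal initial interval of $[0,\beta^{6-\eta}]$ on which
$$
V_t+I_t\le B^2+1,\qquad \sup_{\mathcal C}|\omega_t-\omega_0|\le h^3. \tag{10}
$$
The left sides are continuous in $t$; for the second, this holds because $\mathcal C$ is bounded. We show that both inequalities are strict on $[0,t_{\max}]$, which forces $t_{\max}=\beta^{6-\eta}$.

**Step 2: the encoder.** For $t\le t_{\max}$, Lemma 4.1 and Cauchy–Schwarz give
$$
\ell_t\le C\sqrt{\log\beta},\qquad \int_0^tE_{t'}\,dt'\le C\beta^{3-\eta/2}, \tag{11}
$$
with $C=C(d,\rho)$. If $c=c(d,\rho)$ is small and $\beta$ is large, Lemma B.1 applies with $A=1$ and gives $|Z_t(x,1)-x|\le\rho/4$. Therefore
$$
g_q(Z_t(x_i,1))=y_i\qquad\text{for all }i. \tag{12}
$$
Since every derivative of $\sigma$ is bounded, we also have $\sup_v|\nabla^JU_t(v)|\le C_JE_t$. In Steps 3–5, constants may also depend on $\eta$.

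**Step 3: a sampling inequality.** This step adapts a standard argument from scattered-data approximation (Wendland and Rieger, 2005). Let $Q^*$ be the cube concentric with $Q$ of side $3h$. Put
$$
[\phi]_Q=\max_{0\le i\le2}h^i\sup_{Q^*}|\nabla^i\phi| .
$$
We claim that
$$
[U_t]_Q\le C\Big(\mathbb E\big[U_t(v_t)^2\mid\mathcal C_Q\big]^{1/2}+\beta^{-4}E_t\Big). \tag{13}
$$

Let $P$ be the Taylor polynomial of $U_t$ of degree $J-1$ at the center of $Q$. Then $[U_t-P]_Q\le Ch^JE_t$. Since $hR\le1$ for large $\beta$, the Gaussian density varies by a bounded factor on $Q$. Rescaling $Q$ to the unit cube, and using the equivalence of norms on polynomials of degree less than $J$, we get
$$
[P]_Q\le C\,\mathbb E\big[P(v_0)^2\mid\mathcal C_Q\big]^{1/2}.
$$
On $\mathcal C_Q$, (10) gives $v_t\in Q^*$ and
$$
|P(v_0)|\le|U_t(v_t)|+[U_t-P]_Q+h^2[P]_Q .
$$
For small $h$ the last term can be absorbed. This proves (13).

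Let $S_t(R')=\sup_{|v|\le R'}|U_t(v)|$. We draw three consequences from (13). First, summing over the cubes and using (2),
$$
\Big(\sum_Q\mathbb P(\mathcal C_Q)\,[U_t]_Q^2\Big)^{1/2}\le C(G_t+\beta^{-4}E_t). \tag{14}
$$
Second, let $R'\le R$. A cube meeting $\{|v|\le R'\}$ has $\mathbb P(\mathcal C_Q)\ge C^{-1}h^me^{-R'^2/2}$. Hence
$$
S_t(R')\le C\big(h^{-m/2}e^{R'^2/4}G_t+\beta^{-4}E_t\big). \tag{15}
$$
Third, every $Q^*$ lies in $\{|v|\le R+1\}$. Hence
$$
[U_t]_Q\le C\big(S_t(R+1)+\beta^{-4}E_t\big). \tag{16}
$$

**Step 4: the core particles stay in place.** Apply Lemma 4.5 at radius $R+1$ to $\lambda=\frac1n\sum_ir_i\delta_{Z_t(x_i,1)}$, which has $|\lambda|\le E_t$. For large $\beta$ we have $\vartheta(R+1)\le R$, so (15) applies at that radius. By the choice of parameters,
$$
e^{\varepsilon\kappa}e^{\vartheta^2(R+1)^2/4}=\beta^{1-\gamma(\varepsilon)+o(1)},\qquad e^{\varepsilon\kappa}\beta^{-4}\le\beta^{-3}\le e^{-\kappa}=\beta^{-2+\eta/4}.
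$$
It follows that
$$
S_t(R+1)\le h^{-m/2}\beta^{1-\gamma_0+o(1)}G_t+C\beta^{-2+\eta/4}E_t. \tag{17}
$$
On $\mathcal C_Q$ we have $|a_t|\le2R+1$, so (1) gives $|\dot\omega_t|\le CR(h\beta)^{-1}[U_t]_Q$. Insert (16) and (17), and integrate using (11). Since $\gamma_0\le\eta/4$ and $\beta^{-\gamma_0}=h^{m+8}$,
$$
\sup_{\mathcal C}|\omega_t-\omega_0|\le\beta^{o(1)}\big(h^{-m/2-1}\beta^{-\gamma_0}+h^{-1}\beta^{-\eta/4}\big)\le\beta^{o(1)}h^{7}<h^3
$$
for large $\beta$.

**Step 5: the energy stays bounded.** By (12), the first term on the right of (3) is zero. Since $|U_t|\le E_t$ and $|q(v)|\le Be^{-|v|^2}$, the second is at most
$$
B\big(e^{-R^2}+\mathbb P(|a_0|>2R)\big)E_t\le C\beta^{-4}E_t .
$$
On $\mathcal C_Q$ we have $|\omega_t-\omega^*|\le h^3+B/\beta\le2h^3$. On the segment from $\omega_t$ to $\omega^*$, we have $|\nabla^2H_t|\le CRh^{-2}[U_t]_Q$. Thus
$$
|\mathcal R_t|\le CRh\,|\omega_t-\omega^*|\,[U_t]_Q .
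$$
Cauchy–Schwarz and (14) give
$$
\beta\,\mathbb E[|\mathcal R_t|1_{\mathcal C}]\le CRh\sqrt{V_t}\,(G_t+\beta^{-4}E_t).
$$
Integrating (3) and using (11), we obtain
$$
V_t+I_t\le V_0+CRh\sqrt{\log\beta}+C\beta^{-1}\le\tfrac12B^2+o(1)<B^2+1 .
$$

Hence $t_{\max}=\beta^{6-\eta}$. Lemma 4.1 gives the loss bound in (4). Lemma B.1, with $A=1$ and $A'=2\sqrt{2(B^2+1)}+B$, gives a Lipschitz constant depending only on $d$ and $\rho$. ∎

### C.3 Global convergence: proof of Proposition 4.7

Let $\Delta=(1+\alpha)\sqrt{\log\beta}/\beta$, so that (5) reads $T\Delta^2\le c'$. For small $c'$, the time $T$ lies within the horizon of the relevant theorem. Its proof gives $V_T+I_T\le B^2+1$ and $\ell_T\le C\sqrt{\log\beta}$.

Consider the maximal interval starting at $T$ on which $\ell_t-\ell_T\le3\sqrt{B^2+1}$. On it, Lemmas 4.1 and B.1 bound $\|v_t-v_0\|$ and $|Z_t(x_i,1)-x_i|$ by $C\Delta$. By (2),
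$$
G_t\ge\Big\|\frac1n\sum_ir_i\,\sigma(v_0\cdot\bar x_i)\Big\|-C\Delta E_t\ge\Big(\sqrt{\Lambda/n}-C\Delta\Big)E_t\ge\frac{E_t}{2\sqrt T}
$$
if $c'$ is small. While $E_t>0$, we therefore have $-\dot E_t=G_t^2/E_t\ge G_t/(2\sqrt T)$. If $E_t$ reaches zero, the flow stops. In either case,
$$
\ell_t-\ell_T\le2\sqrt T\,E_T\le2\sqrt{B^2+1}.
$$
So the interval is $[T,\infty)$. On it,
$$
\widehat L(f_t)\le\frac{B^2+1}{2T}\,e^{-(t-T)/(2T)}\le\frac{B^2+1}t .
$$
After time $T$, the left side of (8) grows by at most $2(\ell_t-\ell_T)$. Hence $\operatorname{Lip}(f_t)\le C$.

Finally, the path has finite length, so the parameters converge in $L^2$. The output is continuous under this convergence, by Grönwall's inequality and the bound
$$
|u\sigma(v\cdot\bar z)-u'\sigma(v'\cdot\bar z)|\le C|\bar z|\,|\theta-\theta'|\,(1+|\theta|+|\theta'|),
$$
together with its analogue for the predictor. Thus $f_\infty$ is a $C$-Lipschitz interpolant. ∎

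### C.4 Generalization

*Proof of Lemma 4.8.* Partition $X_{+1}\cup X_{-1}$ into at most $N(d,\rho,L)$ Borel cells of diameter at most $\min\{\rho/2,1/(2L)\}$. The label is constant on each cell. Write $\mu_X$ and $\mu_n$ for the population and empirical laws of the inputs.

Given an $L$-Lipschitz $f$, let $A_f$ be the union of the cells that contain a point with $yf(x)\le0$. On $A_f$ we have $yf\le1/2$, so $(f-y)^2\ge1/4$. Hence
$$
L_{0-1}(f)\le\mu_X(A_f),\qquad \mu_n(A_f)\le8\widehat L(f).
$$
For a fixed set $A$, Chernoff's bound shows that $\mu_n(A)\le\mu_X(A)/2$ has probability at most $e^{-n\mu_X(A)/8}$.

There are at most $2^N$ unions of cells. So, with probability at least $1-\delta$, every union with $\mu_X(A)\ge8(N+\log(1/\delta))/n$ satisfies $\mu_X(A)\le2\mu_n(A)$. This proves the first claim.

Let $p$ be the least positive mass of a cell. With probability at least $1-Ne^{-np/8}$, every cell of positive mass has empirical mass at least $p/2$. If $16\widehat L(f)<p$, then $A_f$ contains no such cell. This proves the second claim. ∎

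*Proof of Theorem 4.9.* Parts (a) and (c) follow from Theorem 4.6 and Lemma 4.8. We apply the lemma with the larger of the Lipschitz constants in Theorem 4.6 and Proposition 4.7, so that (b) holds on the same event as (a).

For (d), take $q$ from Lemma 4.4 and let $\tau^*$ be the law of $\omega^*$. Then $f_{\tau^*,\nu_0}=g_q$ interpolates the sample. Conditioning on $v_0$ gives $\mathrm{KL}(\tau^*\|\tau_0)=\|q\|^2/(2\beta^2)$. So the objective at $(\tau_\star,\nu_\star)$ is at most $B^2/\beta^2$.

Talagrand's (1996) inequality states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian. It gives couplings with
$$
\max\{\|\omega-\omega_0\|,\|\theta-\theta_0\|\}\le\sqrt2B/\beta .
$$
Since $\beta\ge\max\{1,\alpha\}$, Lemma B.1 applies with the whole space as core and $A=A'=\sqrt2B$. Thus $\operatorname{Lip}(f_{\tau_\star,\nu_\star})\le C(d,\rho)$, and Lemma 4.8 finishes the proof. ∎

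*Proof of Theorem 4.10.* The first assertion follows from Theorem 4.3, Proposition 4.7 and Lemma 4.8.

For (7), keep $\Delta$, $R$ and $\mathcal C$ from the proof of Theorem 4.3. In the Hilbert space of square-integrable functions of $\omega_0$, define
$$
\Phi(x)=\nabla_\omega[a\sigma(v\cdot\bar x)]\big|_{\omega=\omega_0},\qquad \xi_t=\beta(\omega_t-\omega^*)1_{\mathcal C}.
$$
Then $\|\Phi(x)\|^2\le5C_1^2$ and $\|\xi_t\|^2\le2(B^2+1)$. Three errors are $O(\Delta)$, uniformly on $\mathbb B$.

- By Lemma B.1, $|f_t(x)-F_t(x)|\le C\Delta$.
- The contribution of $\mathcal C^c$ to $F_t(x)$ is at most $C\sqrt{V_t}\,\|(1+|v_t|)1_{\mathcal C^c}\|\le C(\beta^{-3/2}+\ell_t/\beta)$.
- On $\mathcal C$, linearizing $a\sigma(v\cdot\bar x)$ at $\omega_0$ has error at most $CR|\omega_t-\omega_0|^2$. This changes $F_t(x)$ by at most $CR/\beta$.

The linearized contribution of the core is $\langle\xi_t,\Phi(x)\rangle+\mathbb P(\mathcal C)g_q(x)$. Hence, whenever $y=g_q(x)$,
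$$
|f_t(x)-y-\langle\xi_t,\Phi(x)\rangle|\le C\Delta .
$$

We now use Lemma 3.6 of Rudi et al. (2013), in the following form. Take $n\ge4$ i.i.d. vectors in the unit ball of a separable Hilbert space, with population and empirical second-moment operators $\Sigma$ and $\Sigma_n$. With probability at least $1-\delta$,
$$
\Sigma\preceq2\Sigma_n+K_0\,\frac{\log(n/\delta)}n\,\mathrm{Id},
$$
where $K_0$ is an absolute constant. Applying this to $\Phi/(\sqrt5C_1)$ gives
$$
\int(f_t(x)-y)^2\,d\mu\le8E_t^2+C\Delta^2+20K_0C_1^2(B^2+1)\frac{\log(n/\delta)}n .
$$
Here $E_t^2\le(B^2+1)/t$. Also $C\Delta^2\le1/t$ for $t\le T_0$, if $c$ in Theorem 4.3 is chosen small enough. This proves the second inequality in (7). The first holds because $yf\le0$ implies $(f-y)^2\ge1$. ∎

*Proof of Proposition 4.11.* Let $p=\log(1/\delta)/(4n)\le1/4$, and fix a unit vector $x_0$. Give $x_0$ mass $1-p$ and label $+1$. Give $-x_0$ mass $p$ and either label.

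The sample misses $-x_0$ with probability $(1-p)^n\ge e^{-2pn}=\sqrt\delta\ge2\delta$. Conditionally on this event, the output has the same law under both labelings. So, for one of the labelings, it misclassifies $-x_0$ with conditional probability at least $1/2$. Its risk is then at least $p$.

For tanh and sigmoid, take $q$ from Lemma 4.4 with $\rho=1$. The teacher with encoder $\nu_0$ and particles $(a_0+q(v_0),v_0)$ produces these labels at output scale $1$. Its $\chi^2$-divergence from $\tau_0$ is $\mathbb E[e^{q(v_0)^2}]-1\le e^{B^2}-1$, where $B=B(d,1)$. ∎
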